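\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tW}{\widetilde{W}}

\title{Optimal Alignments of Random Words near the Containment Threshold: the Exponent $2/3$ and the Directed Landscape}
\author{Claude}
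\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two independent words with i.i.d.~letters, whose letter distributions are fixed and have full support in a finite alphabet. The first word, of length $n$, becomes a subsequence of the second when the latter has length about $\mu n$, for an explicit constant $\mu$. For lengths $n$ and $(1-\eps)\mu n$, with $\sqrt n\,\eps\to\infty$ and $\eps=O(n^{-5/12})$, all the optimal alignments are shown to converge to a single directed geodesic, on the transversal scale $\eps^{1/3}n^{2/3}$. Jointly, the lengths of the longest common subsequences of factors of the two words converge to the directed landscape, once an explicit function of each word is subtracted. The subtracted part is asymptotically Gaussian and dominates the fluctuations of the length. In this regime, and in powers of $\eps^2n$, the exponents are thus $\chi=1/2$ and $\xi=2/3$, so that the scaling relation which led Houdr\'e and Xu to conjecture $\xi=3/4$ fails. The case of a fixed ratio of lengths is not settled.
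\end{abstract}

\section{Introduction}

In planar first and last passage percolation, the exponent $\chi$ of the fluctuations of the passage time and the exponent $\xi$ of the transversal fluctuations of geodesics are tied by the KPZ relation $\chi=2\xi-1$, provided the shape function has curvature power $\kappa=2$. The relation is proved, under suitable hypotheses, in \cite{Cha13,AD14}. The predicted values $\chi=1/3$ and $\xi=2/3$ hold in solvable models (e.g., see \cite{Joh00}), and the full scaling limit, the directed landscape, is constructed in \cite{DOV}. Proofs of universality for general independent weights have recently been announced (see \cite[Remark 1.6]{DZ}); they are not used here.

Longest common subsequences (LCSs) of two random words form a last passage model with strongly dependent weights, since one letter affects an entire row or column. The variance of the length is linear for sufficiently biased letters \cite{LM09,HM16a}, and optimal alignments avoid the corners of the grid \cite{HM16b}. Houdr\'e and Xu \cite{HX} confine them to a cylinder of width $O(n^{(2\kappa+2)/(2\kappa+3)}\sqrt{\ln n})$, assuming that $\kappa$ is finite. They end their paper by inserting $\chi=1/2$ and $\kappa=2$ into the KPZ relation, and so conjecture that $\xi=3/4$ for LCSs. On the other hand, if the matches are made independent, then the fluctuations are of Tracy--Widom type \cite{MN05}. This raises the question of whether LCSs have a geometry of their own or that of the usual KPZ class.

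We answer this question in a range of directions near the threshold at which one word contains the other as a subsequence. For fair binary words of lengths $n$ and $2(1-\eps)n$, with $\sqrt n\,\eps\to\infty$ and $\eps=O(n^{-5/12})$, the result reads as follows. About $N\sim3\eps^2n/4$ letters of the shorter word are left unmatched, and their number has Gaussian fluctuations of order $N^{1/2}$. Nevertheless, the deviation of every optimal alignment from the diagonal of the grid, divided by $(4\eps/3)^{1/3}n^{2/3}$, converges uniformly to the directed geodesic of \cite{DOV}. The KPZ relation would instead give the larger scale $\eps^{1/2}n^{3/4}$. The reason is that the Gaussian term is a function of the first word plus a function of the second. It is the same for all alignments, and does not affect which ones are optimal. What is left after subtracting it converges to the directed landscape.

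The closest earlier work on this regime is by Bukh and Dong \cite{BD}, who show, for uniform letters, that the limiting proportion of unmatched letters is of order $\eps^2$. The system of pushing particles used below is a version of the dynamics in \cite{BD} and of the frog dynamics of Bukh and Cox \cite{BC}. Counting deletions between coalescing greedy paths is analogous to the web distances of Vet\H{o} and Vir\'ag \cite{VV}, which they relate to Brownian last passage percolation. For independent weights, the comparison with the Brownian model near an axis goes back to \cite{BS,BM05}; it is done by Lindeberg's method in \cite{Sui}, following \cite{Cha05}; and a landscape limit near an axis, for a related model, appears in \cite{GRSZ}. A Gaussian term masking Tracy--Widom fluctuations occurs in the solvable inhomogeneous model of \cite{GTW}. The difficulty specific to LCSs is that all the particles read the same two words, so that their driving noises stay correlated however far apart they are. We identify the common part of these noises, and show that the remainders decorrelate by using the letters that each particle reads before those behind it do. The limit is then identified by a theorem of Dauvergne and Zhang \cite{DZ}.

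Here is the model. Let $p$ and $q$ be strictly positive probability vectors on $\{1,\dots,k\}$, $k\ge2$. Let $X=(X_i)_{i\in\Z}$ and $Y=(Y_j)_{j\in\Z}$ be independent i.i.d.~sequences with respective marginals $p$ and $q$. For lattice points $P=(i,j)\le Q=(i',j')$, in the coordinatewise order, an \emph{alignment} from $P$ to $Q$ is a path with steps $(1,0)$, $(0,1)$ and $(1,1)$, where a diagonal step ending at $(a,b)$ is allowed only if $X_a=Y_b$. The largest possible number of diagonal steps, denoted by $L(P;Q)$, is the length of the LCSs of the factors $X_{i+1}\cdots X_{i'}$ and $Y_{j+1}\cdots Y_{j'}$. Alignments attaining it are called \emph{optimal}. We set
\[
\Delta(P;Q)=i'-i-L(P;Q),\qquad L_{n,m}=L((0,0);(n,m)).
\]
Thus $\Delta$ is the least number of letters to be deleted from the first factor to make it a subsequence of the second. It satisfies the triangle inequality.

Section \ref{sec:prelim} introduces the centering, recalls what is needed about the directed landscape, and states the main result (Theorem \ref{thm:main}). Section \ref{sec:proof} analyzes the particle system, compares it with a Gaussian one, and deduces the theorem. Section \ref{sec:concl} gives an application to words of equal lengths and indicates what remains open.

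\section{Preliminaries and Main Results}\label{sec:prelim}

Throughout, $r=\lceil\ln^2n\rceil$ and $c_0=1/\min_aq(a)$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. The notation $\tO$ hides a fixed power of $\ln n$, while $O_\PP$ and $o_\PP$ denote orders in probability.

The contribution of $X$ to the centering is the walk $S$ given by
\[
S(0)=0,\qquad S(i)-S(i-1)=1/q(X_i).
\]
Its increments have mean $\mu=\sum_ap(a)/q(a)$, and we denote their variance by $s^2$. Since $1/q(a)$ is the mean waiting time for the letter $a$ in $Y$, the greedy embedding of $X_1\cdots X_n$ uses about $\mu n$ letters of $Y$. Note that $\mu=k$ whenever $p=q$.

The contribution of $Y$ involves the conditional law, given $Y$, of the letter which a greedy embedding is waiting for. When the letter $y$ is read, the awaited letter is replaced by a fresh one if it equals $y$, and is kept otherwise. The corresponding stochastic matrix $M_y$ acts on row vectors by
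\[
\lambda M_y=\lambda+\lambda(y)(p-\delta_y).
\]

\begin{lem}\label{lem:filter}
Almost surely, $\rho_j=\lim_{l\to\infty}pM_{Y_{j-l}}\cdots M_{Y_j}$ exists for all $j$, and $\rho_j=\rho_{j-1}M_{Y_j}$. The constants
\[
\sigma^2=\E\sum_a\frac{\rho_0(a)(1-\rho_0(a))}{q(a)},\qquad
\tau^2=\E\sum_a\frac{(\rho_0(a)-q(a))^2}{q(a)}
\]
are positive. For each fixed $C$, w.o.p., for all $|j|\le Cn$, every letter occurs in $Y_{j+1}\cdots Y_{j+r}$, and for all probability vectors $\lambda,\lambda'$,
\begin{equation}\label{eq:forget}
\|(\lambda-\lambda')M_{Y_{j+1}}\cdots M_{Y_{j+r}}\|_1\le1/n.
\end{equation}
\end{lem}

\begin{proof}
All the entries of the first column of $M_1M_2\cdots M_k$ are at least $p(1)$. Hence each occurrence of the factor $12\cdots k$ in $Y$ contracts the $\ell_1$-distance between probability vectors by the factor $1-p(1)$, and no letter expands it. This gives the existence of $\rho_j$. A window of length $r$ contains at least $cr$ such occurrences with probability at least $1-e^{-cr}$, for some $c>0$ and all large $n$, which gives the last assertion. If $\tau=0$, then $\rho_{-1}=\rho_0=q$, which is impossible since $(qM_y)(y)=q(y)p(y)<q(y)$. Finally, $\rho_0\ge\rho_{-1}(Y_0)p$ has full support with positive probability, and so $\sigma>0$.
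\end{proof}

Define $V$ by
\[
V(0)=0,\qquad V(j)-V(j-1)=\frac{\rho_{j-1}(Y_j)}{q(Y_j)}-1.
\]
Its increments are bounded, stationary and ergodic martingale differences of variance $\tau^2$. When $p$ and $q$ are uniform,
\[
\|\lambda M_y\|_2^2=\|\lambda\|_2^2+2\lambda(y)/k-(1+1/k)\lambda(y)^2.
\]
Stationarity then gives $\E\|\rho_0\|_2^2=2/(k+1)$, and therefore
\begin{equation}\label{eq:uniform}
\mu=k,\qquad s=0,\qquad\sigma^2=\frac{k(k-1)}{k+1},\qquad\tau^2=\frac{k-1}{k+1}.
\end{equation}

The next lemma shows that the increments of $V$ are essentially local, and do not depend on the direction in which $Y$ is read.

\begin{lem}\label{lem:local}
For a finite word $y$, let $\zeta(y)$ be the expected length of the longest prefix of $X_1X_2\cdots$ which is a subsequence of $y$. Then $\zeta$ is invariant under reversal of $y$. For each fixed $C$, w.o.p., uniformly in $-Cn\le j\le j'\le Cn$,
\[
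V(j')-V(j)=\mu\,\zeta(Y_{j+1}\cdots Y_{j'})-(j'-j)+O(r).
\]
\end{lem}

\begin{proof}
We have $\zeta(y)=\sum_{l\ge1}\PP(X_1\cdots X_l\text{ is a subsequence of }y)$, and each term is invariant under reversal. Condition on $Y$, and let $Z$ be the length of the prefix embedded greedily into $Y_{j+1}\cdots Y_{j'}$. After $Y_t$ is read, the awaited letter has law $\rho'_t=pM_{Y_{j+1}}\cdots M_{Y_t}$. By (\ref{eq:forget}),
\[
\E(S(Z)\mid Y)=\sum_{t=j+1}^{j'}\frac{\rho'_{t-1}(Y_t)}{q(Y_t)}=V(j')-V(j)+(j'-j)+O(r).
\]
Given $Y$, $Z+1$ is a bounded stopping time for $X$. By Wald's identity, the left side is $\mu\E(Z\mid Y)+O(1)$.
\end{proof}

Let $\R^4_\uparrow=\{(x,t;y,u):t<u\}$. The directed landscape is a random continuous function $\cL:\R^4_\uparrow\to\R$ such that $\cL(x,t;y,u)=\max_{x'}\{\cL(x,t;x',t')+\cL(x',t';y,u)\}$ whenever $t<t'<u$. For independent standard Brownian motions $B_d$, $d\in\Z$, write
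\[
B[(v,d)\to(v',d')]=\max_{v=v_{d-1}\le v_d\le\dots\le v_{d'}=v'}\ \sum_{e=d}^{d'}\big(B_e(v_e)-B_e(v_{e-1})\big).
\]

\begin{thm}[Dauvergne, Ortmann and Vir\'ag \cite{DOV}]\label{thm:DOV}
\leavevmode
\begin{enumerate}
\item[(i)] Almost surely, $\cL(x,t;y,u)+(y-x)^2/(u-t)\to0$ as $u-t\downarrow0$, uniformly for bounded $x,t,y,u$.
\item[(ii)] Almost surely there is a continuous $\Pi:[0,1]\to\R$, the directed geodesic, such that $\Pi(0)=\Pi(1)=0$ and, for all $0<t<1$ and $x\in\R$, the equality $\cL(0,0;x,t)+\cL(x,t;0,1)=\cL(0,0;0,1)$ holds if and only if $x=\Pi(t)$.
\item[(iii)] There are couplings of $B$ and $\cL$, depending on $N$, such that as $N\to\infty$,
\[
N^{1/6}B[(v,d)\to(v',d')]-\frac{N(v'-v)+d'-d}{N^{1/3}}-\cL\Big(\frac{vN-d}{2N^{2/3}},v;\frac{v'N-d'}{2N^{2/3}},v'\Big)
\]
tends to $0$ in probability, uniformly while the argument of $\cL$ stays in a compact subset of $\R^4_\uparrow$.
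\end{enumerate}
\end{thm}

Part (i) follows from Corollary 10.7 of \cite{DOV}. Part (ii) combines the uniqueness in Theorem 1.7 there with the almost sure existence of geodesics between all pairs of points. Part (iii) is Theorem 1.5 there, with the lines indexed upwards. In that statement $N$ is an integer and the time coordinate is $d/N$ instead of $v$, but by the continuity of $\cL$ neither difference matters.

\begin{thm}[Dauvergne and Zhang {\cite[Theorem 1.1]{DZ}}]\label{thm:DZ}
Let $\cM:\Q^4\cap\R^4_\uparrow\to\R$ be a random function such that:
\begin{enumerate}
\item[(a)] $\cM(z;z')+\cM(z';z'')\le\cM(z;z'')$ whenever the three terms are defined;
\item[(b)] for rationals $t_1<\dots<t_l$, the functions $\cM(\cdot,t_i;\cdot,t_{i+1})$ are independent;
\item[(c)] for rationals $t<u$ and finitely many rationals $x_l,\omega_l$, the process $\max_l\{\omega_l+\cM(x_l,t;y,u)\}$, $y\in\Q$, has the same law as when $\cM$ is replaced by $\cL$.
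\end{enumerate}
Then $\cM$ has a continuous extension to $\R^4_\uparrow$ which is a directed landscape.
\end{thm}

We now fix the scaling. Consider pairs of integers $(n,m)$ with $n\to\infty$, write $m=(1-\eps)\mu n$, and assume that
\begin{equation}\label{eq:regime}
\sqrt n\,\eps\to\infty,\qquad\eps=O(n^{-5/12}).
\end{equation}
Set
\[
N=\frac{(\mu n-m)^2}{4\sigma^2m},\qquad
w=\frac{\eps n}{N^{1/3}}\sim\Big(\frac{4\sigma^2\eps}{\mu}\Big)^{1/3}n^{2/3},\qquad
\theta=\frac1\sigma\sqrt{\frac Nm}.
\]
Then $N\to\infty$, $N=O(n^{1/6})$ and $\sqrt n\ll w\ll n$. Lattice points and points of the plane correspond through
\[
\iota(i,j)=\Big(\frac{jn/m-i}{w},\frac jm\Big),\qquad[x,t]=(\lfloor tn-xw\rfloor,\lfloor tm\rfloor),
\]
and $[\iota(P)]=P$. The centering is
\[
h(i,j)=\theta\big(S(i)-j-V(j)\big)-Nj/m,
\]
a function of $X$ plus a function of $Y$. Since $\theta(\mu n-m)=2N$ and $\theta\mu w=2N^{2/3}$, for $\iota(i,j)=(x,t)$ we have
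\begin{equation}\label{eq:h}
h(i,j)=Nt-2N^{2/3}x+\theta\big(S(i)-\mu i-V(j)\big).
\end{equation}
For lattice points $P\le Q$, let
\[
\cL_n(P;Q)=N^{-1/3}\big(h(Q)-h(P)-\Delta(P;Q)\big),
\]
and let $\cL_n(P;Q)=-\infty$ for other pairs. Arguments $z$ of $\cL_n$ lying in the rescaled plane stand for $[z]$. Finally, let $\Gamma_n$ be the image under $\iota$ of the set of all the lattice points lying on at least one optimal alignment from $(0,0)$ to $(n,m)$.

\begin{thm}\label{thm:main}
Let $p$ and $q$ be fixed and strictly positive, and let (\ref{eq:regime}) hold. Then
\[
(\cL_n,\Gamma_n)\Longrightarrow\big(\cL,\{(\Pi(t),t):0\le t\le1\}\big),
\]
for uniform convergence on compact subsets of $\R^4_\uparrow$ in the first coordinate, and for the Hausdorff distance in the second.
\end{thm}

\begin{cor}\label{cor:main}
Under the same hypotheses:
\begin{enumerate}
\item[(i)] The maximum of $|i-jn/m|/w$, over the points $(i,j)$ of an optimal alignment chosen by any rule, converges in law to $\max_t|\Pi(t)|$. So does the maximum over all the optimal alignments. The limit is almost surely positive and finite.
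\item[(ii)] $(L_{n,m}-n+N)/\sqrt N$ converges in law to a centered Gaussian variable of variance $(\tau^2+s^2/\mu)/\sigma^2>0$. For uniform letters this variance is $1/k$.
\item[(iii)] $(L_{n,m}-n+h(n,m))/N^{1/3}$ converges to the GUE Tracy--Widom law.
\end{enumerate}
\end{cor}

\begin{rem}\label{rem:exponents}
The effective size of the system is $N$, and the natural transversal unit is $\eps n/N$, the order of the change in $n$ which costs one more deletion. By (ii), the median of $n-L_{n,m}$ is $N+o(\sqrt N)$. For fixed $m$, $N$ is a quadratic polynomial in $n$, whose second difference over $N^\gamma$ units is $2N^{2\gamma-1}$. So, in powers of $N$ and with orders understood in distribution, $\kappa=2$ and $\chi=1/2$. Since $w$ is $N^{2/3}$ units, (i) says that $\xi=2/3$. The relation $\chi=2\xi-1$ therefore fails. By (iii), it is restored if $\chi$ is measured after the centering by $h$.
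\end{rem}

\section{Proof of Main Results}\label{sec:proof}

We first study a system of particles in which the $d$th particle records how much of $X$ can be embedded at a cost of $d$ deletions. Its link with $\Delta$ is verified in the proof of Proposition \ref{prop:wedge}.

\subsection{Particles, Pushes and Covariances}

Fix $T\ge1$, and let $J=\lceil Tm\rceil$ and $K=\lceil(T+1)N\rceil$. Start from deterministic integers $Z_1(0)<\dots<Z_K(0)$. All the estimates of this subsection are uniform in this initial configuration. With $Z_0=-\infty$ and $a_d(j)=X_{Z_d(j)+1}$, define, for $1\le j\le J$,
\begin{equation}\label{eq:rec}
Z_d(j)=\max\big\{Z_d(j-1)+\one[a_d(j-1)=Y_j],\ Z_{d-1}(j)+1\big\}.
\end{equation}
By induction, the particles stay strictly ordered and move by $0$ or $1$ at each step. Particle $d$ is \emph{pushed} at time $j$ if the second term in (\ref{eq:rec}) is strictly larger than the first. Let $U_d$ be the number of times it is pushed. Set
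\[
R_d(j)=S(Z_d(j))-j-V(j),\qquad\eta_d(j)=\delta_{a_d(j)}-\rho_j,\qquad
W_d(j)=\frac{\eta_d(j-1)(Y_j)}{q(Y_j)}.
\]
The increment $R_d(j)-R_d(j-1)$ is $W_d(j)$, plus a number in $[1,c_0]$ if the particle is pushed. Let $\cF_j=\sigma(X,(Y_t)_{t\le j})$ and $\langle\lambda,\lambda'\rangle_q=\sum_a\lambda(a)\lambda'(a)/q(a)$. Then $|W_d(j)|\le c_0$ and
\begin{equation}\label{eq:moments}
\E(W_d(j+1)\mid\cF_j)=0,\qquad\E(W_d(j+1)W_e(j+1)\mid\cF_j)=\langle\eta_d(j),\eta_e(j)\rangle_q.
\end{equation}

A \emph{path} is a non-decreasing map $\pi:\{1,\dots,j\}\to\{1,\dots,K\}$, where $0\le j\le J$, and its weight is $W(\pi)=\sum_{t\le j}W_{\pi(t)}(t)$. There are at most $(J+1)^K$ paths. Let $W[e\to(j,d)]$ be the largest weight of a path of length $j$ with values in $\{e,\dots,d\}$.

\begin{lem}\label{lem:lpp}
For all $d$ and $j$,
\begin{equation}\label{eq:lpp}
0\le R_d(j)-\max_{e\le d}\big\{R_e(0)+W[e\to(j,d)]\big\}\le c_0d.
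\end{equation}
Moreover, w.o.p., $\max_dU_d=\tO(\sqrt{Kn})$.
\end{lem}

\begin{proof}
The maximum $G_d(j)$ in (\ref{eq:lpp}) satisfies $G_d(0)=R_d(0)$ and
\[
G_d(j)=\max\{G_d(j-1)+W_d(j),\,G_{d-1}(j)\}.
\]
By (\ref{eq:rec}), $R$ satisfies the same recursion, with a number in $[1,c_0]$ added to the second term. Induction gives (\ref{eq:lpp}). By (\ref{eq:moments}) and the Azuma--Hoeffding inequality, a given path has $|W(\pi)|>\sqrt{Kn}\ln n$ with probability at most $2e^{-cK\ln^2n}$. So, w.o.p., no path does. Since $R_e(0)\le R_d(0)$ for $e\le d$,
\[
U_d\le R_d(J)-R_d(0)-\sum_{j\le J}W_d(j)\le2\max_\pi|W(\pi)|+c_0K.\qedhere
\]
\end{proof}

For $d\ge2$, call the pair $(d,j)$ \emph{close} if $Z_d(j)-Z_{d-1}(j)\le r$.

\begin{lem}\label{lem:close}
W.o.p., the number of close pairs is $\tO(K^{3/2}\sqrt n)$.
\end{lem}

\begin{proof}
Fix $d\ge2$. Call $j$ a \emph{split} if exactly one of $a_d(j-1)$ and $a_{d-1}(j-1)$ equals $Y_j$. Let $\nu$ be the number of splits $j$ such that $(d,j-1)$ is close. Put
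\[
g(j)=R_d(j)-R_{d-1}(j)>0,\qquad\delta(j)=W_d(j)-W_{d-1}(j).
\]
Then $|\delta(j)|\le c_0$, with $|\delta(j)|\ge1$ at a split, and $g(j)=g(j-1)+\delta(j)$ unless one of the two particles is pushed. If $(d,j-1)$ is close, then $g(j-1)\le c_0r$.

The function $\varphi(x)=((c_0(r+1)-x)^+)^2$ is convex, and is quadratic up to $c_0(r+1)$. Hence
\[
\varphi\big(g(j-1)+\delta(j)\big)-\varphi\big(g(j-1)\big)-\varphi'\big(g(j-1)\big)\delta(j)
\]
is always non-negative, and is at least $1$ at the times counted by $\nu$. On $[-c_0,\infty)$, $\varphi=O(r^2)$ and $|\varphi'|=O(r)$. Summing over $j$ gives
\[
\nu\le Cr^2+Cr(U_d+U_{d-1})+\Big|\sum_{j\le J}\varphi'\big(g(j-1)\big)\delta(j)\Big|.
\]
The last sum is a martingale with increments $O(r)$. By the Azuma--Hoeffding inequality and Lemma \ref{lem:lpp}, $\nu=\tO(\sqrt{Kn})$ w.o.p.

Now let $(d,j)$ be close, with $j\le J-r^2$, and suppose that $(j,j+r^2]$ contains no split and no push of either particle. The two particles then move at the same times and across equal letters. On the event of Lemma \ref{lem:filter} they move at least $r$ times. So $X$ has two equal factors of length $r$, at a distance between $1$ and $r$ from each other, the first one starting at one of $J+1$ deterministic positions. Revealing the letters from left to right shows that the probability of this is at most $(J+1)r(\max_ap(a))^r$.

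Therefore, w.o.p., each such $j$ is followed within $r^2$ steps by a push or a split. The gap does not change before the first of these events, so if it is a split then it is counted by $\nu$. The number of close pairs with first coordinate $d$ is thus at most $r^2(1+U_d+U_{d-1}+\nu)$. Sum over $d$.
\end{proof}

Let $A_j$ be the conditional covariance matrix of the vector $W(j)=(W_d(j))_d$ given $\cF_{j-1}$, minus $\sigma^2$ times the identity. The covariance matrix has rank less than $k$, so $A_j$ is not small. The key point is that its sums over time are. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ denote the maximum and the sum of the absolute values of the entries.

\begin{lem}\label{lem:cov}
We can write $A_j=A'_j+A''_j$, with entries bounded by a constant, in such a way that, w.o.p., for all intervals $I\subset\{1,\dots,J\}$,
\[
\Big\|\sum_{j\in I}A'_j\Big\|_\infty=\tO\big(\sqrt{|I|}\big),\qquad\text{and}\qquad
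\sum_{j\le J}\|A''_j\|_\infty=\tO\big(K^{3/2}\sqrt n\big).
\]
\end{lem}

\begin{proof}
By symmetry, it is enough to treat the entries $(d,e)$ with $d\le e$. Let $v_j=\sum_a\rho_j(a)(1-\rho_j(a))/q(a)$, so that $\E v_j=\sigma^2$. Expanding the square gives $\langle\eta_e(j),\eta_e(j)\rangle_q=v_j+\langle1-2\rho_j,\eta_e(j)\rangle_q$. Hence, by (\ref{eq:moments}),
\begin{equation}\label{eq:A}
A_{j+1}(d,e)=\langle\psi(j),\eta_e(j)\rangle_q+\one[d=e](v_j-\sigma^2),
\end{equation}
where $\psi(j)=\eta_d(j)$ if $d<e$, and $\psi(j)=1-2\rho_j$ if $d=e$.

We now exchange the roles of the two words, revealing all of $Y$ at once and $X$ from left to right. The motion of the particles $1,\dots,e$ up to time $j$ is computed from $Y$ and the letters $X_i$ with $i\le Z_e(j)+1$. So $Z_e(j)+1$ is a stopping time of the filtration $(\sigma(Y,(X_{i'})_{i'\le i}))_i$. Let $\cG_j$ be the $\sigma$-field at this stopping time. These $\sigma$-fields increase with $j$, and given $\cG_j$ the letters beyond $Z_e(j)+1$ are i.i.d.~with law $p$.

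For $j\ge r$, let $E_j\in\cG_{j-r}$ be the event that $e=1$ or that $(e,j-r)$ is not close. For $j<r$, let $E_j$ be empty. On $E_j$ we have $Z_{e-1}(j)+1\le Z_e(j-r)$, and this has two consequences. First, $\one_{E_j}\psi(j)$ is $\cG_{j-r}$-measurable. Second, particle $e$ is not pushed during $(j-r,j]$, so that given $\cG_{j-r}$ its awaited letter evolves as a Markov chain with transition matrices $M_{Y_t}$. Since $\rho$ evolves by the same matrices,
\[
\bar\eta(j):=\E\big(\eta_e(j)\mid\cG_{j-r}\big)=\eta_e(j-r)M_{Y_{j-r+1}}\cdots M_{Y_j}\qquad\text{on }E_j.
\]
By (\ref{eq:forget}), w.o.p.~all these vectors have norm at most $1/n$. Define
\[
A'_{j+1}(d,e)=\one_{E_j}\langle\psi(j),\eta_e(j)-\bar\eta(j)\rangle_q+\one[d=e](v_j-\sigma^2),
\]
and $A''=A-A'$. By (\ref{eq:A}), $A''_{j+1}(d,e)$ is bounded, and w.o.p.~it is $O(1/n)$ on $E_j$. The bound on $A''$ therefore follows from Lemma \ref{lem:close}.

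The first term of $A'_{j+1}(d,e)$ is bounded, $\cG_j$-measurable, and centered given $\cG_{j-r}$. Along each residue class modulo $r$, these terms are martingale differences. By the Azuma--Hoeffding inequality, their sum over $I$ is at most $r\sqrt{|I|}\ln n$ in absolute value, w.o.p. In the second term, replace $\rho_j$ by $pM_{Y_{j-r+1}}\cdots M_{Y_j}$. By (\ref{eq:forget}), this changes $v_j$ by $O(1/n)$, w.o.p.~and in mean. The new variables are independent along each residue class, and the same bound applies. A union bound over $d$, $e$ and $I$ finishes the proof.
\end{proof}

\subsection{Comparison with Gaussian Weights}

Let $\alpha=\theta N^{-1/3}=N^{1/6}/(\sigma\sqrt m)$, and fix a constant $C$. A \emph{passage functional} of the array $W$ is a maximum of at most $n^{CK}$ terms of the form $\alpha W(\pi)+c$, where $\pi$ is a path and $c\in\R$. An \emph{admissible functional} is a maximum of at most $n^C$ differences of two passage functionals. As the empty path is allowed, passage functionals are admissible. Let $\tW=(\tW_d(j))$ be an array of i.i.d.~centered Gaussian variables of variance $\sigma^2$, independent of the words.

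\begin{prop}\label{prop:inv}
Let the initial configuration and the admissible functional $\Psi$ be functions of $X$, the former taking at most $n^C$ values. If $f$ is bounded and has three bounded continuous derivatives, then
\[
\E f(\Psi(W))-\E f(\Psi(\tW))\to0.
\]
\end{prop}

\begin{proof}
The identities (\ref{eq:moments}) remain valid, since $X$ is $\cF_0$-measurable. So does Lemma \ref{lem:cov}, by a union bound over the initial configurations. Moreover, w.o.p., for all $d$ and all intervals $I$,
\begin{equation}\label{eq:osc}
\Big|\sum_{j\in I}W_d(j)\Big|+\Big|\sum_{j\in I}\tW_d(j)\Big|\le\sqrt{|I|}\ln n.
\end{equation}

We first smooth $\Psi$. Let $\beta=N\ln^2n$ and $b=\lfloor(\alpha\beta)^{-2}\rfloor$, so that $b\to\infty$, and cut time into blocks of length $b$. In every path, round down to a multiple of $b$ each of the $K$ times $\#\{t:\pi(t)\le d\}$. By (\ref{eq:osc}), this changes $\alpha W(\pi)$ and $\alpha\tW(\pi)$ by at most $2\alpha K\sqrt b\ln n=O(1/\ln n)$. Next, replace every maximum $\max_ix_i$ in $\Psi$ by $\beta^{-1}\ln\sum_ie^{\beta x_i}$. This changes the functional by $O(K\ln n/\beta)=O(1/\ln n)$. It is therefore enough to prove the proposition for $\phi$, the composition of $f$ with the modified functional.

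The function $\phi$ depends on the array only through its sums over complete blocks, which are vectors of $\R^K$. Let $\|D^l\phi\|_1$ be the sum of the absolute values of the partial derivatives of order $l$ with respect to the coordinates of one block sum. For a rounded path, the first derivatives of $\alpha W(\pi)$ sum to at most $\alpha$. For $\beta^{-1}\ln\sum_ie^{\beta x_i}$, the absolute values of the derivatives of order $l\le3$ sum to at most $6\beta^{l-1}$, whatever the number of terms. By the chain rule, everywhere and for each block,
\begin{equation}\label{eq:der}
\|D^2\phi\|_1=O(\alpha^2\beta),\qquad\|D^3\phi\|_1=O(\alpha^3\beta^2).
\end{equation}

We now exchange the weights one time step after another. For $y\in\R^K$, let $u_j(y)$ be the average over $\tW$ of
\[
\phi\big(W(1),\dots,W(j-1),y,\tW(j+1),\dots,\tW(J)\big),
\]
and let $H_j$ be the Hessian of $u_j$ at $0$. The function $u_j$ is $\cF_{j-1}$-measurable. By Taylor's formula, (\ref{eq:moments}) and (\ref{eq:der}),
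\begin{align}
\E\phi(W)-\E\phi(\tW)&=\sum_j\E\big(u_j(W(j))-u_j(\tW(j))\big)\nonumber\\
&=\frac12\,\E\sum_jH_j\cdot A_j+\tO(n\alpha^3\beta^2),\label{eq:taylor}
\end{align}
where the dot is the entrywise scalar product. The last sum is bounded by a power of $n$, so we may restrict to the event on which Lemma \ref{lem:cov} and the bound on $W$ in (\ref{eq:osc}) hold. There, the contribution of $A''$ is $\tO(\alpha^2\beta K^{3/2}\sqrt n)$.

For $A'$ we use the dyadic argument familiar from Young integration. Let $j<j'$ be in the same complete block. Then $H_j$ and $H_{j'}$ are averages of the same Hessian of $\phi$, at two values of the block sum which differ by $\sum_{j\le t<j'}W(t)-\sum_{j<t\le j'}\tW(t)$. Hence
\[
\|H_j-H_{j'}\|_1=\tO\big(\alpha^3\beta^2\sqrt{j'-j}\big).
\]
For a subinterval $I$ of the block, let $\mathcal E(I)=\sum_{j\in I}(H_j-H_{\min I})\cdot A'_j$. If $I$ is cut into a first half $I_1$ and a second half $I_2$, then
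\[
\mathcal E(I)-\mathcal E(I_1)-\mathcal E(I_2)=(H_{\min I_2}-H_{\min I})\cdot\sum_{j\in I_2}A'_j=\tO\big(\alpha^3\beta^2|I|\big).
\]
Since $\mathcal E$ vanishes on singletons, iterating over the $O(\ln n)$ dyadic levels gives $\mathcal E(I)=\tO(\alpha^3\beta^2b)$ when $I$ is the whole block. Also,
\[
H_{\min I}\cdot\sum_{j\in I}A'_j=\tO\big(\alpha^2\beta\sqrt b\big)=\tO(\alpha^3\beta^2b).
\]
Summing over the blocks, (\ref{eq:taylor}) is
\begin{equation}\label{eq:error}
\tO\big(n\alpha^3\beta^2+\alpha^2\beta K^{3/2}\sqrt n\big)=\tO\Big(\frac{N^{5/2}+N^{17/6}}{\sqrt n}\Big)=\tO(n^{-1/36}).\qedhere
\end{equation}
\end{proof}

\subsection{Proof of the Main Result}

We begin with finitely many starting points on one row.

\begin{prop}\label{prop:wedge}
Fix finitely many real numbers $x_l,\omega_l$, and let $i_l$ be deterministic integers such that $-i_l/w\to x_l$. Then
\[
F_n(z):=\max_l\big\{\omega_l+\cL_n((i_l,0);[z])\big\}\Longrightarrow F(z):=\max_l\big\{\omega_l+\cL(x_l,0;z)\big\},
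\]
for uniform convergence on compact subsets of $\R\times(0,\infty)$.
\end{prop}

\begin{proof}
Let $d_l=\lfloor\theta S(i_l)-N^{1/3}\omega_l\rfloor$. These integers are functions of $X$, they are $O(N^{2/3})$ deterministically, and $-d_l/(2N^{2/3})\to x_l$ in probability. For $j\ge0$ and $d\ge d_*:=\min_ld_l$, set
\[
\Lambda(i,j)=\min_{l:\,i_l\le i}\big\{d_l+\Delta((i_l,0);(i,j))\big\},\qquad Z_d(j)=\max\{i:\Lambda(i,j)\le d\},
\]
and set $Z_{d_*-1}=-\infty$. For $i\ge\max_li_l$, the function $\Lambda(i,j)$ is non-decreasing in $i$. Since $h(i,j)$ is strictly increasing in $i$, for such $i$,
\begin{equation}\label{eq:invert}
\Lambda(i,j)\le d\iff h(Z_d(j),j)\ge h(i,j).
\end{equation}
Further, uniformly on compact sets and for large $n$,
\begin{equation}\label{eq:Fn}
F_n(z)=N^{-1/3}\big(h([z])-\Lambda([z])\big)+O(N^{-1/3}).
\end{equation}

The initial values $Z_d(0)=\max_{l:\,d_l\le d}(i_l+d-d_l)$ are strictly increasing in $d$, and we claim that (\ref{eq:rec}) holds. Extending an alignment by one step shows that the left side of (\ref{eq:rec}) is at least the right side. Conversely, let $i=Z_d(j)$, and consider the last step of an alignment realizing $\Lambda(i,j)$. If it is $(0,1)$, then $i\le Z_d(j-1)$. If it is $(1,1)$, then $X_i=Y_j$ and $i-1\le Z_d(j-1)$. If it is $(1,0)$, then $i-1\le Z_{d-1}(j)$. In each case $i$ is at most the right side of (\ref{eq:rec}).

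So the previous subsections apply to the particles labeled $d_*,\dots,d_*+K-1$, whose initial configuration is a function of $X$ taking polynomially many values. To $z=(y,u)$ in a compact subset of $\R\times(0,T)$, associate $j=\lfloor um\rfloor$ and $d=\lfloor uN-2N^{2/3}y\rfloor$. For large $n$, $\max_ld_l\le d<d_*+K$. Define the passage functional
\[
\Phi(z;W)=\max_l\Big\{\omega_l+\alpha W[d_l\to(j,d)]-N^{-1/3}\big(Nj/m+d-d_l\big)\Big\}.
\]
We have $R_e(0)=\max_{l:\,d_l\le e}S(i_l)+O(K)$ and $\alpha K\to0$. So (\ref{eq:lpp}) gives, uniformly,
\begin{equation}\label{eq:level}
h(Z_d(j),j)=\theta R_d(j)-Nj/m=d+N^{1/3}\big(\Phi(z;W)+o(1)\big).
\end{equation}

Realize the Gaussian array as $\tW_d(j)=\sigma\sqrt m\,(B_d(j/m)-B_d((j-1)/m))$, with $B$ independent of the words. Restricting the Brownian jump times to multiples of $1/m$ changes $N^{1/6}B[\cdot\to\cdot]$ by $O_\PP(\alpha K\ln n)=o_\PP(1)$, uniformly. By Theorem \ref{thm:DOV}(iii), $\Phi(\cdot\,;\tW)\Rightarrow F$, uniformly on compact sets. Now the functionals
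\[
\max_a\{\Phi(z_a;W)-c_a\},\qquad\max\{\Phi(z;W)-\Phi(z';W):z,z'\in\mathcal K,\ |z-z'|\le\delta\}
\]
are admissible, for finitely many points $z_a$ and constants $c_a$, and for a compact set $\mathcal K$. Applied to the first one, Proposition \ref{prop:inv} gives the convergence of the finite-dimensional distribution functions of $\Phi(\cdot\,;W)$. Applied to the second, it gives asymptotic equicontinuity. Hence $\Phi(\cdot\,;W)\Rightarrow F$, uniformly on compact subsets of $\R\times(0,T)$.

It remains to invert. Fix $\delta>0$. For $z=(y,u)$ and $[z]=(i,j)$, let
\[
d^\pm=\big\lfloor h(i,j)-N^{1/3}\big(\Phi(z;W)\mp\delta\big)\big\rfloor.
\]
By Doob's inequality, the last term in (\ref{eq:h}) is $O_\PP(\sqrt N)$, uniformly on compact sets. Therefore $d^\pm=uN-2N^{2/3}y+o_\PP(N^{2/3})$, and $(j,d^\pm)$ is associated with a point at distance $o_\PP(1)$ from $z$. By (\ref{eq:level}) and equicontinuity,
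\[
h(Z_{d^\pm}(j),j)=h(i,j)+N^{1/3}\big(\pm\delta+o_\PP(1)\big),
\]
again uniformly. By (\ref{eq:invert}), with probability tending to one, $d^-<\Lambda(i,j)\le d^+$ throughout the compact set. As $\delta$ is arbitrary, (\ref{eq:Fn}) shows that $F_n-\Phi(\cdot\,;W)\to0$ uniformly there, in probability. Finally, $T$ is arbitrary.
\end{proof}

In what follows, the use of triangle inequalities to pass from fixed to moving endpoints is in the spirit of \cite{DOV,DV}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The field $\cL_n$ is stationary under lattice translations. So Proposition \ref{prop:wedge} holds with starting points at any fixed time. (Rounding moves the lattice points by $O(1)$, which is allowed for the starting points, and is harmless for the endpoints because the limit is continuous.) In particular, for $o=(x,t)\in\Q^2$, the function $\cL_n(o;\cdot)$ converges in law to a continuous limit, locally uniformly on $\R\times(t,\infty)$.

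Let $\check\cL_n$ be built from the reversed words $(X_{1-i})_i$ and $(Y_{1-j})_j$, which have the same law as $X$ and $Y$. Reversal preserves $\Delta$ and the increments of $S$. By Lemma \ref{lem:local}, w.o.p.,
\[
\cL_n(P;Q)=\check\cL_n(-Q;-P)+O(\alpha r)
\]
for all $P\le Q$ of norm $O(n)$, and $\alpha r\to0$. So $\cL_n(\cdot\,;o)$ also converges in law to a continuous limit, locally uniformly on $\R\times(-\infty,t)$.

From any subsequence, extract a further one along which these countably many functions converge jointly. By Skorokhod's representation theorem, we may assume that they converge almost surely. It is enough to prove the theorem along this subsequence.

\emph{Identification of the limit.} Let $\cM$ be the limit of $\cL_n$ on $\Q^4\cap\R^4_\uparrow$. Condition (a) of Theorem \ref{thm:DZ} is the triangle inequality for $\Delta$, and (c) is Proposition \ref{prop:wedge}. By Lemma \ref{lem:local}, $\cL_n(P;Q)$ is, up to $o_\PP(1)$, a function of the two factors delimited by $P$ and $Q$. For disjoint closed time intervals and bounded spatial arguments, these factors are disjoint for large $n$, since $w=o(n)$. So the increments of $\cM$ over disjoint closed intervals are independent. As $\cM(o;\cdot)$ is continuous, we may let the right end of each interval increase to the left end of the next, which gives (b). Thus $\cM$ extends to a directed landscape $\cL$. By continuity, the limits of $\cL_n(o;\cdot)$ and $\cL_n(\cdot\,;o)$ are $\cL(o;\cdot)$ and $\cL(\cdot\,;o)$.

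\emph{Moving endpoints.} Set $\cL(x,t;y,t)=-\infty$ for $x\ne y$. We claim that almost surely, for all sequences of lattice points $P_n\le Q_n$ such that $\iota(P_n)\to z=(x,t)$ and $\iota(Q_n)\to z'=(y,u)\ne z$,
\begin{equation}\label{eq:moving}
\cL_n(P_n;Q_n)\to\cL(z;z').
\end{equation}
Let $o=(x',t')\in\Q^2$ with $t'<t$. For large $n$, $[o]\le P_n$, and so
\[
\cL_n(P_n;Q_n)\le\cL_n(o;Q_n)-\cL_n(o;P_n)\to\cL(o;z')-\cL(o;z).
\]
Let $o\to z$ with $|x'-x|\le t-t'$. By Theorem \ref{thm:DOV}(i) and continuity, $\cL(o;z)\to0$ and $\cL(o;z')\to\cL(z;z')$. This is the upper bound in (\ref{eq:moving}), and it settles the case $t=u$. If $t<u$, take $o\in\Q^2$ with $t<t'<u$. For large $n$,
\[
\cL_n(P_n;Q_n)\ge\cL_n(P_n;o)+\cL_n(o;Q_n)\to\cL(z;o)+\cL(o;z'),
\]
and the supremum of the limit over $o$ is $\cL(z;z')$. This proves (\ref{eq:moving}), and hence the uniform convergence on compact subsets of $\R^4_\uparrow$.

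\emph{Optimal alignments.} Suppose that, for some $\delta>0$ and infinitely many $n$, $\Gamma_n$ contains a point $(x,t)$ with $|x-\Pi(t)|\ge\delta$. Follow an optimal alignment through it, and let $Q_n$ be its first lattice point whose image has this property. The alignment starts at the origin, its rescaled steps tend to $0$, and $\Pi$ is continuous. So, along a subsequence, $\iota(Q_n)\to z=(x,t)$ with $|x-\Pi(t)|=\delta$. By optimality,
\[
\cL_n((0,0);Q_n)+\cL_n(Q_n;(n,m))=\cL_n((0,0);(n,m)).
\]
By (\ref{eq:moving}), $\cL(0,0;z)+\cL(z;0,1)=\cL(0,0;0,1)$. If $t\in\{0,1\}$, the left side is $-\infty$, which is impossible. If $0<t<1$, the equality contradicts Theorem \ref{thm:DOV}(ii). Hence $\max_{(x,t)\in\Gamma_n}|x-\Pi(t)|\to0$. Since $\Gamma_n$ has a point at each time $j/m$, $0\le j\le m$, it converges to the graph of $\Pi$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:main}}]
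Every optimal alignment visits every row, so the convergence in (i) follows from Theorem \ref{thm:main}. The limit is positive since $\Pi$ has non-zero $3/2$-variation \cite{DSV}. Next, by definition and by (\ref{eq:h}),
\begin{gather*}
L_{n,m}=n-h(n,m)+N^{1/3}\cL_n((0,0);(n,m)),\\
h(n,m)=N+\theta\big(S(n)-\mu n-V(m)\big).
\end{gather*}
As $\cL(0,0;0,1)$ has the GUE Tracy--Widom law \cite{DOV}, (iii) follows. The variables $S(n)$ and $V(m)$ are independent, and satisfy the central limit theorems for i.i.d.~sums and for stationary ergodic martingale differences. Since $\theta^2(ns^2+m\tau^2)/N\to(s^2/\mu+\tau^2)/\sigma^2$ and $N^{1/3}=o(\sqrt N)$, this gives (ii). The uniform case follows from (\ref{eq:uniform}).
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The threshold direction can be moved onto the main diagonal by giving one word a letter which the other does not have. Such models are among those for which the order of the variance has been studied \cite{BM06,HL}. This provides words of equal lengths, and with linear variance, whose optimal alignments are governed by the directed geodesic. One letter distribution now depends on the length.

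\begin{cor}
Let $\sqrt m\,\eps\to\infty$ and $\eps=O(m^{-5/12})$. Take two independent words of length $m$ with i.i.d.~letters. In the first, $0$ and $1$ have probability $(1+\eps)/4$ each and a third letter has the remaining probability. The second is a fair binary word. Then the variance of the length of their LCSs is $\Theta(m)$, while the maximum of $|i-j|$ over all the optimal alignments, divided by $(8\eps/3)^{1/3}m^{2/3}$, converges in law to $\max_t|\Pi(t)|$.
\end{cor}

\begin{proof}
Condition on the positions of the third letter and erase it. What remains is a fair binary word of length $n=(1+\eps)m/2+O_\PP(\sqrt m)$, and $1-m/(2n)=(1+o_\PP(1))\eps$. So Corollary \ref{cor:main} applies, with $\mu=2$ and $\sigma^2=2/3$. Position $i$ becomes $i'=in/m+O_\PP(\sqrt m)$, uniformly in $i$, and $(i,j)$ lies on an optimal alignment if and only if $(i',j)$ does after the erasure. Thus $i-j=(m/n)(i'-jn/m)+O_\PP(\sqrt m)$. Since $2w\sim(8\eps/3)^{1/3}m^{2/3}\gg\sqrt m$, the second assertion follows. The length of the LCSs is $n-O_\PP(m^{1/6})$, so it has a non-degenerate Gaussian limit on the scale $\sqrt m$. This bounds the variance from below, and the Efron--Stein inequality bounds it from above.
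\end{proof}

The upper bound on $\eps$ in (\ref{eq:regime}) is dictated by the error term (\ref{eq:error}), and we see no reason for it to be sharp. The method does not reach a fixed ratio of lengths, because the particles of Section \ref{sec:proof} are then close for a positive fraction of the time. In particular, the conjecture of \cite{HX} for two words of equal lengths, with one fixed letter distribution, is neither proved nor disproved here. What is shown is that the relation from which it was derived does not hold for LCSs in general, already for fair binary words. Theorem \ref{thm:main} suggests that on the diagonal as well, the Gaussian fluctuations come from a function of each word separately, and that $\xi=2/3$.

\end{document}
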